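# What a noise dictionary does: Robust Lasso-Zero as a median of perturbed Robust Lassos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Lasso-Zero appends random Gaussian columns to the design, interpolates the response with minimal $\ell_1$-norm, and takes a median over repetitions. We ask which estimator this randomization computes. For a fixed design with $p=O(n)$, and under a mild nondegeneracy condition, we prove that the repetitions are mutually contiguous to Robust Lasso fits of the response plus independent Gaussian noise. The noise level and the penalty are deterministic and solve two explicit equations. The two procedures are therefore sign consistent in exactly the same situations. At bounded signal-to-noise ratio the result holds for every normalized design, including designs imputed from covariates missing not at random. For grouped designs, we deduce the sharp sign recovery threshold as a function of the number of dictionaries.

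## 1 Introduction

Suppose that a design matrix $X\in\mathbb R^{n\times p}$ is used to fit observations
$$y=\mu+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n).\tag{1}$$
The main example is the sparse corruption model
$$\mu=X\beta^0+\sqrt n\,\omega^0,\tag{2}$$
where $\beta^0$ and $\omega^0$ have supports $S^0$ and $T^0$ of sizes $s$ and $k$. To estimate $\operatorname{sign}(\beta^0)$, the Robust Lasso-Zero of Descloux et al. (2020) repeatedly solves
$$\min_{\beta,\omega,\gamma}\ \|\beta\|_1+\lambda\|\omega\|_1+\|\gamma\|_1\quad\text{s.t.}\quad y=X\beta+\sqrt n\,\omega+G\gamma,\tag{3}$$
each time with a new $n\times n$ standard Gaussian matrix $G$, called a noise dictionary. A dictionary carries no information about the data, so it can only regularize the fit and randomize it. We ask which regularization and which randomization these are.

**Related literature.** Noise dictionaries were introduced by Descloux and Sardy (2018). Their sign recovery guarantees, like those of Descloux et al. (2020), are proved with the dictionaries removed. Problem (3) then becomes Justice Pursuit (JP), and the estimator becomes Thresholded Justice Pursuit (TJP). For large signals, TJP is governed by an extension of the identifiability condition of Tardivel and Bogdan (2022). For $\ell_2$-interpolation, random features are known to act as a ridge penalty (Kobak et al., 2020; Jacot et al., 2020).

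The idea that a Gaussian matrix in a convex program behaves like additive Gaussian noise, with parameters given by fixed-point equations, comes from approximate message passing and Gaussian min-max comparison (Bayati and Montanari, 2012; Thrampoulidis et al., 2018; Miolane and Montanari, 2021; Celentano et al., 2023). Our calibration equations are of this kind. These results control averages over coordinates or Euclidean distances, which do not determine sign recovery. For instance, the remainder in Li and Wei (2024) has norm about $n^{-1/3}$ on a scale where the error of one coordinate is $n^{-1/2}$. For iterative algorithms, Reeves (2025) constructs a dimension-free coupling over a bounded number of steps, and Panahi (2026) proves an identity in law for perturbed dynamics. We are not aware of a contiguity theorem between such a program and its deterministic-parameter counterpart.

**Contributions.** We compare Robust Lasso-Zero with a median of Robust Lasso fits (Nguyen and Tran, 2013) of perturbed responses $y+\alpha Z$. For one deterministic choice of $\alpha$ and of the penalty, the two are mutually contiguous (Theorem 1). Thus *any* property of the data and the fitted $\beta$ and $\omega$ holds with probability tending to one for one procedure if and only if it does for the other. At bounded signal-to-noise ratio, this needs no randomness, incoherence or sparsity assumption (Proposition 2).

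Contiguity also preserves sharp constants. For grouped designs we obtain the exact signal strength needed with $M$ dictionaries (Proposition 4). At the default $\lambda=1$, one dictionary is slightly worse than none, while three are already better.

**Organization.** Section 2 defines the estimators and states the results. Section 3 treats missing covariates and the number of dictionaries. The proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $P_V$ for the projection onto $V$, and $\varphi_n$ for the standard Gaussian density on $\mathbb R^n$, with $\varphi=\varphi_1$. For $\zeta\sim\mathcal N(0,1)$, set
$$q(\theta)=\mathbb P(|\zeta|>\theta),\qquad e(\theta)=\mathbb E(|\zeta|-\theta)_+^2 .$$
Two sequences of laws $P_n,P_n'$ are *mutually contiguous* if $P_n(E_n)\to0\iff P'_n(E_n)\to0$ for all sequences of events $E_n$. Positive constants $c,c',C$ do not depend on $n$ and may change between occurrences.

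## 2 Noise dictionaries and perturbed responses

### 2.1 Robust Lasso-Zero in brief

Solve (3) for $M$ independent dictionaries, and call each solution $(\hat\beta^{(\ell)},\hat\omega^{(\ell)},\hat\gamma^{(\ell)})$ a *run*. The estimate $\hat\beta^{\rm Rlass0}_\tau$ is the componentwise median of $\hat\beta^{(1)},\dots,\hat\beta^{(M)}$, hard-thresholded at level $\tau$. Here and below, if several optimal pairs $(\beta,\omega)$ give the same vector $X\beta+\sqrt n\,\omega$, we select the one of least Euclidean norm.

### 2.2 Definition of the Perturbed Robust Lasso

The Robust Lasso with response $z$ and penalty $\kappa>0$ solves
$$\min_{\beta,\omega}\ \tfrac12\|z-X\beta-\sqrt n\,\omega\|^2+\kappa\big(\|\beta\|_1+\lambda\|\omega\|_1\big).\tag{4}$$
We aggregate it over noisy copies of the response, in the manner of Breiman (2000).

> **Algorithm 1 (Perturbed Robust Lasso).** Fix $\alpha,\kappa>0$ and $\tau\ge 0$.
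>
> 1. For $\ell=1,\dots,M$, draw an independent $Z^{(\ell)}\sim\mathcal N(0,I_n)$, and let $(\check\beta^{(\ell)},\check\omega^{(\ell)})$ solve (4) with $z=y+\alpha Z^{(\ell)}$.
> 2. Take the componentwise median of the $\check\beta^{(\ell)}$.
> 3. Hard-threshold it at level $\tau$ to obtain $\hat\beta^{\rm PRL}_\tau$.

Let $r$ be the residual of (4) at $z=y+\alpha Z$. Let $\mathrm{df}$ be its degrees of freedom, that is, the divergence of the fitted vector with respect to $z$. With expectations taken over $(\epsilon,Z)$, put $\theta=\kappa/(\mathbb E\|r\|^2)^{1/2}$. The *calibration equations* for $(\alpha,\kappa)$ are
$$\frac{\mathbb E\,\mathrm{df}}n+q(\theta)=1,\qquad \alpha^2=e(\theta)\,\frac{\mathbb E\|r\|^2/n}{(1-\mathbb E\,\mathrm{df}/n)^2}.\tag{5}$$
The first equation says that the fit and the dictionary together use $n$ degrees of freedom. The second makes the injected variance a fraction $e(\theta)$ of the generalized cross-validation score.

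### 2.3 Theoretical guarantees on Robust Lasso-Zero

#### 2.3.1 A necessary and sufficient condition for consistent sign recovery

Let $n\to\infty$, and assume the following.

(i) $X$ and $\mu$ are deterministic, $\sigma>0$, and $p=O(n)$.

(ii) $\lambda>0$ and $M\ge1$ are fixed.

(iii) For some $c>0$, a run satisfies $\|\hat\gamma\|_0\ge cn$ and $\|\hat\gamma\|_1\le\sigma\sqrt n/c$ with probability tending to one.

Assumption (iii) says that the dictionary is used, and that what it fits is of the size of the noise.

**Theorem 1.** *Under (i)–(iii), for large $n$, the equations (5) have a unique positive solution $(\alpha_*,\kappa_*)$. It satisfies $\alpha_*\asymp\sigma$, $\kappa_*\asymp\sigma\sqrt n$ and $\|\hat\gamma\|=\alpha_*(1+O_{\mathbb P}(n^{-1/2}))$. If Algorithm 1 is run with $(\alpha_*,\kappa_*)$, then the laws of*
$$\big(y,(\hat\beta^{(\ell)},\hat\omega^{(\ell)})_{\ell\le M}\big)\qquad\text{and}\qquad\big(y,(\check\beta^{(\ell)},\check\omega^{(\ell)})_{\ell\le M}\big)$$
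*are mutually contiguous.*

*Proof.* See Appendix A. ∎

**Proposition 2.** *Under (i) and (ii), each of the following conditions implies (iii).*

(a) *$\max_j\|X_j\|=O(\sqrt n)$ and $\|\mu\|=O(\sigma\sqrt n)$.*

(b) *Model (2) holds, $\|X\|=O(\sqrt n)$, and with probability tending to one every solution of $X\beta+\sqrt n\,\omega+G\gamma=0$ satisfies*
$$\|\beta_{S^0}\|_1+\lambda\|\omega_{T^0}\|_1\le\tfrac13\big(\|\beta_{\overline{S^0}}\|_1+\lambda\|\omega_{\overline{T^0}}\|_1+\|\gamma\|_1\big).$$

*Proof.* See Appendix B. ∎

Condition (a) allows arbitrary correlations between the columns. Condition (b) allows signals and corruptions of any magnitude. When $X$ has i.i.d. standard Gaussian entries, (b) holds for $s+k\le cn$, by the restricted isometry theorem of Laska et al. (2009) applied to $n^{-1/2}[X\ \ G\ \ \sqrt nI_n]$.

The next statement is an immediate consequence of Theorem 1.

**Corollary 3.** *Assume (i)–(iii), and run Algorithm 1 with $(\alpha_*,\kappa_*)$. Let both procedures choose $\tau$ by the same measurable function of $y$ and of their $M$ fitted pairs. This function may depend on $X$, $\sigma$ and $\beta^0$. Then*
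$$\mathbb P\big(\operatorname{sign}\hat\beta^{\rm Rlass0}_\tau=\operatorname{sign}\beta^0\big)\to1\iff\mathbb P\big(\operatorname{sign}\hat\beta^{\rm PRL}_\tau=\operatorname{sign}\beta^0\big)\to1 .$$
*The equivalence also holds with the limit $0$ in place of $1$.*

**Remark 1.** In the same way, the two procedures have the same rates in probability in every norm. They also have the same false discovery and true positive proportions whenever these converge to constants. We do not claim convergence in total variation, so limiting probabilities strictly between $0$ and $1$ need not agree. Thresholds that use the entries of $\hat\gamma$ are not covered by Corollary 3.

#### 2.3.2 The sharp threshold for grouped designs

A dictionary couples all the observations, whereas Algorithm 1 respects any block structure of $X$. This makes exact calculations possible. We make the following assumptions.

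(iv) The observations form $p$ groups of size $N=n/p$, and $X_j$ is $\sqrt p$ times the indicator of group $j$. Moreover $p\to\infty$ and $\log p=o(N)$.

(v) Model (2) holds with $\omega^0=0$ and $s=p^{a+o(1)}$, where $a\in(0,1)$. The nonzero entries of $\beta^0$ are $\pm A\sigma\sqrt{2\log p/n}$, where $A>0$ is fixed.

Let $\psi_b$ denote clipping to $[-b,b]$, and let $\zeta_0,\zeta_1,\zeta_2$ be independent standard normal variables. For $\alpha,b>0$, set $\psi^{(\ell)}=\psi_b(\zeta_0+\alpha\zeta_\ell)$, $q_0=\mathbb P(|\zeta_0+\alpha\zeta_1|<b)$, and
$$V_1=\frac{\mathbb E(\psi^{(1)})^2}{q_0^2},\qquad V_\infty=\frac{\mathbb E\,\psi^{(1)}\psi^{(2)}}{q_0^2},\qquad V_M=V_\infty+\frac{2(V_1-V_\infty)}{M+1}.\tag{6}$$
We evaluate these quantities at the solution $(\alpha,b)$ of
$$q_0=q(\theta),\qquad\alpha^2=e(\theta)V_1,\qquad\text{where }\ \theta^2=\frac{b^2}{\lambda^2\,\mathbb E(\psi^{(1)})^2}.\tag{7}$$

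**Proposition 4.** *The system (7) has a unique positive solution. Assume (ii), (iv) and (v), with $M$ odd. Then*
$$\mathbb P\big(\exists\tau:\ \operatorname{sign}\hat\beta^{\rm Rlass0}_\tau=\operatorname{sign}\beta^0\big)\to\begin{cases}1&\text{if }A>(1+\sqrt a)\sqrt{V_M},\\0&\text{if }A<(1+\sqrt a)\sqrt{V_M}.\end{cases}$$
*For TJP, the same statement holds with $\pi/2$ in place of $V_M$.*

*Proof.* See Appendix C. ∎

## 3 Missing covariates and tuning

### 3.1 Imputed designs

When entries of $X$ are missing, Descloux et al. (2020) impute them, rescale the columns to norm $\sqrt n$, and run Robust Lasso-Zero on the resulting matrix $\tilde X$. Results for Gaussian designs do not apply to $\tilde X$, but Theorem 1 does.

**Corollary 5.** *Let $y=X\beta^0+\epsilon$, with $p=O(n)$ and $\|X\beta^0\|=O(\sigma\sqrt n)$. Assume (ii), and let $(X,\tilde X)$ be independent of $\epsilon$. Conditionally on $(X,\tilde X)$, Theorem 1 and Corollary 3 hold for the design $\tilde X$.*

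*Proof.* Apply Proposition 2(a) to $\tilde X$ and $\mu=X\beta^0$. ∎

The number of missing entries, their dependence on $X$, and the method that imputes them from the covariates are unrestricted.

### 3.2 The number of dictionaries

For $\lambda=1$, numerical solution of (7) gives $\alpha\approx0.435$, $b\approx0.375$ and $\theta\approx1.105$. In the setting of Proposition 4, a run thus acts as a penalized Huber regression with cutoff $0.375\sigma$, applied after adding noise of standard deviation $0.435\sigma$. The constants (6) are as follows.

| | TJP | $M=1$ | $M=3$ | $M=5$ | $M=21$ | $M\to\infty$ |
|---|---|---|---|---|---|---|
| $V$ | 1.57 | 1.59 | 1.38 | 1.31 | 1.20 | 1.16 |

For a given signal, the sample size needed is proportional to $V$. Here the gain over TJP is due entirely to the median. With $M=21$ it amounts to about 23% of the sample, and further dictionaries add little.

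## A Proof of Theorem 1

By scaling, we take $\sigma=1$ in all the appendices. We write the law of a run as a weighted mixture of perturbed Robust Lasso laws. We then show that the weight concentrates on parameters within relative distance $n^{-1/2}$ of $(\alpha_*,\kappa_*)$, where all these laws are contiguous.

We use Le Cam's first lemma (van der Vaart, 1998, Lemma 6.4) in the following form: two sequences of laws are mutually contiguous if and only if their log-likelihood ratio is tight under both.

### A.1 A common sample space

Let $L(v)=\min\{\|\beta\|_1+\lambda\|\omega\|_1:X\beta+\sqrt n\,\omega=v\}$ and $\Xi=[X\ \ \sqrt n\lambda^{-1}I_n]$. By duality, $L$ is the support function of the polytope $K=\{u:\|\Xi^Tu\|_\infty\le1\}$. We have $\|u\|\le\lambda$ on $K$, so $L(v)\le\lambda\|v\|$.

Set $\Gamma=\{(v,u):u\in K,\ \langle v,u\rangle=L(v)\}$. Any two points of $\Gamma$ satisfy
$$\langle v_1-v_2,u_1-u_2\rangle\ge0.\tag{8}$$
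For $u\in K$, let $F$ be the face that contains $u$ in its relative interior. Let $V$ be the direction space of $F$, and let $m=\dim V$. Then $(v,u)\in\Gamma$ exactly when $v$ lies in the normal cone $\mathcal C_F$, which spans $V^\perp$. Let $\nu$ be the sum, over all faces, of the Lebesgue measures on $\mathcal C_F\times F$.

A run minimizes $L(y-G\gamma)+\|\gamma\|_1$. Its dual maximizes $\langle y,u\rangle$ over $K\cap\{\|G^Tu\|_\infty\le1\}$. The optimality conditions are
$$y=v+G\gamma,\qquad(v,u)\in\Gamma,\qquad G^Tu\in\partial\|\gamma\|_1.\tag{9}$$
Let $P_{\rm run}$ be the law of $(y,v,u)$.

For (4), the optimality conditions are $z=v+\kappa u$ with $(v,u)\in\Gamma$. Thus $u$ is the projection of $z/\kappa$ onto $K$, $r=\kappa u$, and $\mathrm{df}=n-m$ almost everywhere. The map $(v,u)\mapsto v+\kappa u$ is a bijection from $\Gamma$ to $\mathbb R^n$ with Jacobian $\kappa^m$. Hence, when $z=y+\alpha Z$, the law of $(y,v,u)$ is
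$$dP_{\alpha,\kappa}=\varphi_n(y-\mu)\,\kappa^m\alpha^{-n}\varphi_n(Z)\,dy\,d\nu,\qquad Z=\frac{v+\kappa u-y}\alpha.\tag{10}$$
In both procedures, $(\beta,\omega)$ is the JP solution for the response $v$. It therefore suffices to compare the laws of $(y,v,u)$.

**Lemma 1.** (a) *Almost surely, (9) has a unique solution, and $\|\hat\gamma\|_0=m$.*

(b) *For every $c>0$ there is $c'>0$ such that, with probability tending to one, $\|P_Vy\|\ge c'\sqrt n$ for all faces with $m\ge cn$.*

*Proof.* (a) Almost surely, for each face, any $m$ columns of $G$ project to a basis of $V$. Then $m$ equations $G_i^Tu=\pm1$ determine a point of the affine hull of $F$, and almost surely no other column satisfies such an equation at that point.

Since $y$ has a density, the dual solution is almost surely unique and is a vertex of the dual feasible set. Hence the set $I$ of active dictionary constraints has exactly $m$ elements. Now $\hat\gamma$ is determined by $P_VG_I\hat\gamma_I=P_Vy$, and its entries on $I$ are almost surely nonzero.

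(b) Each $V$ is the orthogonal complement of a set of columns of $\Xi$, so there are at most $2^{p+n}$ such spaces. Bounding the Gaussian density by its maximum gives $\mathbb P(\|P_Vy\|\le\eta\sqrt m)\le(2\eta)^m$. Take $\eta$ small and use a union bound. ∎

### A.2 The law of a run

From now on $\theta$, $g$ and $h$ denote the following functions of $(y,v,u,\alpha,\kappa)$, with $Z$ as in (10):
$$\theta=1/\|u\|,\qquad \bar u=\theta u,\qquad g=\langle Z,\bar u\rangle,\qquad h=\kappa/(\theta\alpha).\tag{11}$$
Let $\varrho\in[0,1]$ be the squared norm of the projection of $\bar u$ onto $V\cap(P_Vy)^\perp$, and put
$$\chi=1-\varrho+\varrho\,\frac{\theta^2m-(h-g)^2}{m-1}.$$
For i.i.d. standard normal $\zeta_1,\dots,\zeta_n$, let $\xi_i=(|\zeta_i|-\theta)_+$. Let $f_\theta(m;\cdot,\cdot)$ be the density of $(\|\xi\|^2,\ \|\xi\|^2+\theta\|\xi\|_1)$ on the event $\|\xi\|_0=m$. Its total mass is the probability of that event.

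To a run with $m\ge7$ we attach parameters $(\alpha,\kappa)$ as follows. Put $\alpha=\|\hat\gamma\|$ and $t=\theta\|\hat\gamma\|_1/\alpha$. Draw $R$ from the $\mathrm{Gamma}(m,1)$ law, let $g>0$ solve $g(g+t)=R$, and put $h=g+t$ and $\kappa=\theta\alpha h$. This agrees with (11), because $\langle y-v,u\rangle=\|\hat\gamma\|_1$. Let $Q$ be the law of $(y,v,u,\alpha,\kappa)$, restricted to $\{m\ge7\}$.

**Lemma 2.** *We have $dQ=W\,dP_{\alpha,\kappa}\,d\alpha\,d\kappa$, where*
$$W=2\sqrt{2\pi}\ \frac{(g+h)\,g^2\,\|P_Vy\|^2\,\chi}{\alpha^3\kappa}\ f_\theta(m;g^2,gh)\ \mathbf 1\{g>0,\ m\ge7\}.$$

*Proof.* We integrate over each possible optimal basis, as is classical for random linear programs (Borgwardt, 1987). Fix a face $F$ with $m\ge7$. By symmetry, it suffices to treat one support $I$ of size $m$ with positive signs, and to multiply by $2^m\binom nm$. We integrate $y$ against Lebesgue measure and restore the factor $\varphi_n(y-\mu)$ at the end.

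Let $H=P_VG_I$, and let $u(G)$ be the solution of $G_I^Tu=\mathbf 1$ in the affine hull of $F$. This basis is optimal when three conditions hold:

- $u(G)$ lies in the relative interior of $F$;
- $|G_i^Tu(G)|\le1$ for $i\notin I$, which has conditional probability $(1-q(\theta))^{n-m}$;
- $y=v+G_I\gamma$ with $v\in\mathcal C_F$ and $\gamma\in(0,\infty)^m$.

In the last parametrization, $dy=|\det H|\,dv\,d\gamma$.

The Kac–Rice formula (Azaïs and Wschebor, 2009, Theorem 6.4), applied to the linear Gaussian field $u\mapsto G_I^Tu$ on $F\setminus\{0\}$, states that for $\Theta\ge0$,
$$\mathbb E\big[\Theta(G_I,u(G))\mathbf 1\{u(G)\in F\}\big]=\int_F(\theta\varphi(\theta))^m\,\mathbb E\big[|\det H|\,\Theta(G_I,u)\mid G_I^Tu=\mathbf 1\big]\,du .$$
This produces a second factor $|\det H|$.

Under the conditioning, $G_I=\theta\bar u\mathbf 1^T+P_{u^\perp}\tilde G$ with $\tilde G$ standard Gaussian. Write $\gamma=\alpha\bar\gamma$ with $\|\bar\gamma\|=1$, and let $Z_\perp=-P_{u^\perp}\tilde G\bar\gamma$. Then
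$$y=v+\alpha(t\bar u-Z_\perp).$$
The vector $Z_\perp$ is standard Gaussian on $u^\perp$, and it is independent of the restriction of $\tilde G$ to $\bar\gamma^\perp$.

We next compute $\mathbb E[(\det H)^2\mid Z_\perp]$. Since $H\bar\gamma=P_Vy/\alpha$, we have $|\det H|=\|P_Vy\|\,|\det H'|/\alpha$, where $H'$ is the compression of $H$ from $\bar\gamma^\perp$ to $V\cap(P_Vy)^\perp$. Choose an orthonormal basis of the latter space whose first vector is parallel to the projection of $\bar u$. The rows of $H'$ are then independent. The last $m-2$ rows are standard Gaussian, and the first has mean squared norm $(m-1)(1-\varrho)+\varrho(\theta^2m-t^2)$. A standard Gaussian determinant of order $m-2$ has second moment $(m-2)!$. Therefore
$$\mathbb E[(\det H)^2\mid Z_\perp]=(m-1)!\,\chi\,\|P_Vy\|^2/\alpha^2 .$$

The variable $R=gh$ has density $R^{m-1}\exp(-R)/(m-1)!$, and $dR=(g+h)\,dg$ at fixed $t$. So the contribution of $F$ is the image of the measure
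$$2^m\tbinom nm(1-q(\theta))^{n-m}(\theta\varphi(\theta))^m\,\frac{\chi\|P_Vy\|^2}{\alpha^2}\,(gh)^{m-1}\exp(-gh)\,(g+h)\,\varphi_{n-1}(Z_\perp)\,dZ_\perp\,dg\,d\gamma\,d\nu .$$

Substitute $\xi=g\bar\gamma$. Then $\|\xi\|^2=g^2$ and $\|\xi\|^2+\theta\|\xi\|_1=gh$, and
$$dg\,d\gamma=(\alpha/g)^{m-1}d\alpha\,d\xi,\qquad\varphi(\theta)^m\exp(-gh)=\sqrt{2\pi}\,\varphi(g)\prod_{i\le m}\varphi(\theta+\xi_i).$$
By the definition of $f_\theta$, the image of $2^m\binom nm(1-q(\theta))^{n-m}\prod_i\varphi(\theta+\xi_i)\,d\xi$ under $\xi\mapsto(g,h)$ is $2g^2f_\theta(m;g^2,gh)\,dg\,dh$. Everything else, including $y$, depends on $\xi$ only through $(g,h)$.

Finally, $dh=d\kappa/(\theta\alpha)$. Since $Z=g\bar u+Z_\perp$, at fixed $(v,u,\alpha,\kappa)$ we also have
$$\varphi(g)\varphi_{n-1}(Z_\perp)\,dg\,dZ_\perp=\alpha^{-n}\varphi_n(Z)\,dy.$$
The powers with exponent $m-1$ combine into $(\theta\alpha h)^{m-1}=\kappa^{m-1}$. Comparison with (10) gives $W$. ∎

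Gaussian integration by parts gives $\mathbb E[\xi_1^2+\theta\xi_1]=q(\theta)$. Write $q=q(\theta)$ and $e=e(\theta)$, and define
$$d=n^{-1/2}\big(|m-nq|+|g^2-ne|+|gh-nq|\big).$$

**Lemma 3.** *Let $\theta$ range over a compact subset of $(0,\infty)$, and let $m\ge cn$. For large $n$,*
$$f_\theta(m;g^2,gh)\le Cn^{-3/2}(1+d)^{-8}.$$
*For each $T$ and large $n$, we also have $f_\theta(m;g^2,gh)\ge c_Tn^{-3/2}$ whenever $d\le T$.*

*Proof.* The function $f_\theta$ is a $\mathrm{Bin}(n,q)$ probability times the density of a sum of $m$ i.i.d. vectors. Each is distributed as $(\xi_1^2,\xi_1^2+\theta\xi_1)$ given $\xi_1>0$. It has mean $(e/q,1)$, a nonsingular covariance, and moments of all orders.

The conditional density of $\xi_1$ is bounded and decreasing. By van der Corput's lemma, the characteristic function of $(\xi_1^2,\xi_1)$ at $(t_1,t_2)$ is $O(|t_1|^{-1/2})$. Splitting the integral at $|t_2|/(4|t_1|)$ shows that it is also $O((1+|t_1|)/|t_2|)$. Hence it is $O(\|(t_1,t_2)\|^{-1/3})$, and its seventh power is integrable.

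The local limit theorem for densities therefore applies, as does the one for binomial laws. Both are uniform in $\theta$, since the bounds above are uniform and the characteristic function is continuous in $\theta$. This proves the lower bound. It also bounds the density of the sum by $C/n$ and the binomial probabilities by $C/\sqrt n$.

For the decay, split the sum into two halves. If the sum is at distance $D\sqrt n$ from its mean, then one half is at distance at least $D\sqrt n/2$ from its own mean. This has probability at most $C(1+D)^{-8}$, by Markov's inequality. In the convolution formula, bound the density of the other half by $C/n$. The same argument applies to the binomial factor, and the product of the two bounds gives the claim. ∎

### A.3 The perturbed Robust Lasso

We use the coordinates $x=(\sqrt n\,\alpha,\kappa)$, and write $P_x$ and $\mathbb E_x$ for $P_{\alpha,\kappa}$ and its expectation. Define
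$$\rho=(\mathbb E_x\|u\|^2)^{1/2},\qquad J=\mathbb E_x\langle Z,u\rangle,\qquad\Delta=\sqrt n\,\big|\|u\|-\rho\big|+|\langle Z,u\rangle-J| .$$
The Jacobian matrix of $u$ in $Z$ is $(\alpha/\kappa)P_V$, so Stein's formula gives $J=(\alpha/\kappa)\mathbb E_xm>0$. Let
$$\mathcal B_c=\{x:\ \alpha,\ \kappa/\sqrt n\in[c,1/c]\},\qquad\mathcal R_c=\{x\in\mathcal B_c:\ \rho\ge c,\ J\ge c\sqrt n\}.$$

**Lemma 4.** *The following statements hold uniformly on $\mathcal B_c$.*

(a) *$\mathbb E_x\Delta^4\le C$ and $\mathbb E_x(gh-m)^2\le Cn$.*

(b) *$\sqrt n\rho$ and $J$ are $C$-Lipschitz in $x$.*

(c) *If $\|x_n-x_n'\|$ is bounded, then $P_{x_n}$ and $P_{x_n'}$ are mutually contiguous.*

*Proof.* (a) The vector $u$ is a $Cn^{-1/2}$-Lipschitz function of $(\epsilon,Z)$, and $\|u\|\le\lambda$. The gradients of $\sqrt n\|u\|$ and $\langle Z,u\rangle$ are thus bounded by $C(1+\|Z\|/\sqrt n)$. The first bound follows from the Gaussian Poincaré inequality $\|U-\mathbb EU\|_{L^4}\le C\|\nabla U\|_{L^4}$.

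For the second, we use the identity
$$\mathbb E(\langle Z,U\rangle-\operatorname{div}U)^2=\mathbb E\|U\|^2+\mathbb E\operatorname{tr}[(\nabla U)^2],$$
valid for Lipschitz maps $U$ of $Z$ (Bellec and Zhang, 2021). Apply it, given $\epsilon$, to $U=\kappa u/\alpha$. Here $\langle Z,U\rangle=gh$ and $\nabla U=P_V$.

(b) Changing $\alpha$ to $\alpha'$ moves $u$ by at most $|\alpha-\alpha'|\|Z\|/\kappa$. By (8), changing $\kappa$ to $\kappa'$ moves $u$ by at most $\lambda|\kappa-\kappa'|/\kappa$. Take expectations.

(c) Write $\alpha'=\alpha/(1+a_1)$ and $\kappa'=\kappa(1+a_2)$, where $a_1,a_2=O(n^{-1/2})$. The noise vector associated with $x'$ in (10) is $(1+a_1)(Z+a_2h\bar u)$. Under $P_x$, therefore,
$$\log\frac{dP_{x'}}{dP_x}=a_1(n-\|Z\|^2)+a_2(m-gh)+O_{\mathbb P}(1)=O_{\mathbb P}(1).$$
The same holds with $x$ and $x'$ exchanged. ∎

Let $D(\rho)=\sqrt n\,\big(\mathbb E(\rho|\zeta|-1)_+^2\big)^{1/2}$. Then
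$$D(\rho)=\rho\sqrt{n\,e(1/\rho)},\qquad D'(\rho)=\sqrt n\,q(1/\rho)/\sqrt{e(1/\rho)} .$$
Moreover $D''>0$, by the strict Cauchy–Schwarz inequality for $(\rho|\zeta|-1)_+$ and $|\zeta|\mathbf 1\{\rho|\zeta|>1\}$. Define
$$\Psi(x)=\big(J-D(\rho),\ \alpha D'(\rho)-\kappa\rho\big).$$
Since $J=(\alpha/\kappa)\mathbb E_xm$ and $\mathbb E_x\|r\|^2=\kappa^2\rho^2$, the equations (5) are equivalent to $\Psi(x)=0$.

**Lemma 5.** *The map $\Psi$ has at most one zero in $(0,\infty)^2$. For $x_1,x_2\in\mathcal R_c$,*
$$c'\|x_1-x_2\|\le\|\Psi(x_1)-\Psi(x_2)\|\le C\|x_1-x_2\| .$$

*Proof.* The upper bound follows from Lemma 4(b). For the other claims, let $\varsigma(\alpha)=\sqrt{1+\alpha^2}$. Then $z$ has the law of $\mu+\varsigma Z'$, with $Z'$ standard Gaussian. Moreover $J=\varsigma'\Lambda$, where $\Lambda=\mathbb E\langle Z',u\rangle\ge J>0$.

Use the same $Z'$ at $x_1$ and $x_2$, and let $\delta$ denote the difference between values at $x_1$ and at $x_2$. By (8) and the Cauchy–Schwarz inequality,
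$$\delta\varsigma\,\delta\Lambda\ge\mathbb E\langle\kappa_1u_1-\kappa_2u_2,u_1-u_2\rangle\ge\delta(\kappa\rho)\,\delta\rho .$$
It follows that
$$\begin{aligned}\langle(\delta\alpha,\delta\rho),\delta\Psi\rangle\ \ge\ &\Lambda_1(\varsigma_1'\delta\alpha-\delta\varsigma)+\Lambda_2(\delta\varsigma-\varsigma_2'\delta\alpha)\\&+\alpha_1(D_1'\delta\rho-\delta D)+\alpha_2(\delta D-D_2'\delta\rho).\end{aligned}$$
Each bracket is the gap between a strictly convex function and one of its tangents. Thus $\delta\Psi=0$ forces $\delta\alpha=\delta\rho=0$, and then $\delta\kappa=0$.

On $\mathcal R_c$, the right-hand side is at least $c'\sqrt n\,((\delta\alpha)^2+(\delta\rho)^2)$. Hence $\sqrt n(|\delta\alpha|+|\delta\rho|)\le C\|\delta\Psi\|$. The second component of $\Psi$ then gives $|\delta\kappa|\le C\|\delta\Psi\|$. ∎

The empirical version of $\Psi$ is
$$\hat\Psi=\big(\langle Z,u\rangle-D(\|u\|),\ \alpha D'(\|u\|)-\kappa\|u\|\big)=\Big(\frac{g-\sqrt{ne}}\theta,\ \alpha\Big(\frac{\sqrt n\,q}{\sqrt e}-h\Big)\Big).\tag{12}$$
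If $x\in\mathcal R_c$ and $\|u\|\ge c/2$, then
$$\|\hat\Psi-\Psi(x)\|\le C\Delta.\tag{13}$$

### A.4 Conclusion of the proof

**Step 1: localization.** With probability tending to one, we have the inequalities in (iii), the conclusion of Lemma 1(b), $\|G\|\le3\sqrt n$, and $R\in[m/2,2m]$. On this event the following bounds hold.

- Since $cn\le m\le\|G^Tu\|^2\le9n/\theta^2$, we have $1/\lambda\le\theta\le C$.
- Since $P_Vy=P_VG\hat\gamma$, we have $c\sqrt n\le\|P_Vy\|\le3\alpha\sqrt n$. Thus $c\le\alpha\le\|\hat\gamma\|_1\le C\sqrt n$.
- Since $0\le h-g\le\theta\sqrt n$ and $gh\asymp n$, we have $g,h\asymp\sqrt n$ and $\kappa\asymp\alpha\sqrt n$.
- We have $\alpha(h-g)=\theta\|\hat\gamma\|_1\le C\sqrt n$.

Let $\mathcal G_0$ be the set of points $(y,v,u,\alpha,\kappa)$ that satisfy these bounds, so that $Q(\mathcal G_0)\to1$. By Lemmas 2 and 3,
$$W\le\frac{Cn}{\alpha\kappa}(1+d)^{-8}\qquad\text{on }\mathcal G_0 .$$
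Integration gives $Q(\mathcal G_0\cap\{d>n^{1/4}\})\le C(\log n)/n$.

On $\mathcal G=\mathcal G_0\cap\{d\le n^{1/4}\}$, we have $g(h-g)=n(q-e)+O(n^{3/4})$, and $q-e=\theta\,\mathbb E\xi_1\ge c$. Hence $h-g\ge c\sqrt n$, and so $\alpha\le C$. We have shown that
$$Q(\mathcal G)\to1,\qquad W\le C\sqrt n\,(1+d)^{-4}\ \text{ on }\mathcal G.\tag{14}$$
Now fix $c$ so that, on $\mathcal G$, we have $x\in\mathcal B_c$, $\|u\|\ge2c$ and $\langle Z,u\rangle\ge2c\sqrt n$.

**Step 2: solution of the calibration equations.** Note that $d\alpha\,d\kappa=dx/\sqrt n$, and that $\mathcal B_c$ has area $O(n)$. If $x\in\mathcal B_c\setminus\mathcal R_c$, then $\mathcal G$ forces $\Delta\ge c\sqrt n$, which has $P_x$-probability $O(n^{-2})$. These values of $x$ contribute $O(1/n)$ to $Q(\mathcal G)$.

If $x\in\mathcal R_c$, then (12) gives $\|\hat\Psi\|\le Cd$ on $\mathcal G$. By (13), $1+\|\Psi(x)\|\le C(1+d)(1+\Delta)$. Hence (14) and Lemma 4(a) give
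$$\mathbb E_x[W\mathbf 1_{\mathcal G}]\le C\sqrt n\,(1+\|\Psi(x)\|)^{-4}.\tag{15}$$

The set $\mathcal R_c$ is compact, and it is nonempty for large $n$ because $Q(\mathcal G)\to1$. Let $x_0$ minimize $\|\Psi\|$ on it. By Lemma 5,
$$\|\Psi(x)\|\ge\max\{\|\Psi(x_0)\|,\ c'\|x-x_0\|/2\}\qquad\text{on }\mathcal R_c.$$
Integrating (15) over this planar set gives
$$1-o(1)\le C(1+\|\Psi(x_0)\|)^{-2},$$
so $\|\Psi(x_0)\|\le C$.

By Lemma 4(b), any disc of fixed radius $T$ around $x_0$ lies in $\mathcal R_{c/2}$ for large $n$. On this disc $\Psi$ is continuous, and it multiplies distances by at least some $c'>0$. By invariance of domain, the image contains the open disc of radius $c'T$ around $\Psi(x_0)$. For a large fixed $T$, it therefore contains $0$.

This gives a zero $x_*\in\mathcal R_{c/2}$, which is unique by Lemma 5. Moreover, (15) and Lemma 5 imply
$$Q(\|x-x_*\|>T)\le CT^{-2}+o(1).\tag{16}$$
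Since $\alpha=\|\hat\gamma\|$ under $Q$, this proves the claims about $\alpha_*$, $\kappa_*$ and $\|\hat\gamma\|$.

**Step 3: from the perturbed fit to the run.** Suppose that $P_{x_*}(E_n)\to0$. By (14) and (16),
$$P_{\rm run}(E_n)\le C\int_{\|x-x_*\|\le T}P_x(E_n)\,dx+CT^{-2}+o(1).$$
By Lemma 4(c), the integrand tends to zero uniformly on the disc. Letting $n\to\infty$ and then $T\to\infty$ gives $P_{\rm run}(E_n)\to0$.

**Step 4: from the run to the perturbed fit.** Suppose that $P_{\rm run}(E_n)\to0$, and fix $\eta>0$. Let $\|x-x_*\|\le1$, so that $\|\Psi(x)\|\le C$. By Lemma 4(a), (12), (13) and Lemma 1(b), with $P_x$-probability at least $1-\eta$ we have $\theta\asymp1$ and
$$g=\sqrt{ne}+O_\eta(1),\quad h=\frac{\sqrt n\,q}{\sqrt e}+O_\eta(1),\quad m=nq+O_\eta(\sqrt n),\quad\|P_Vy\|\ge c'\sqrt n .$$
On this event $d=O_\eta(1)$, and
$$\theta^2m-(h-g)^2=n\theta^2\Big(q-\frac{(\mathbb E\xi_1)^2}{\mathbb E\xi_1^2}\Big)+O_\eta(\sqrt n).$$
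The bracket is bounded away from zero, by the strict Cauchy–Schwarz inequality and compactness in $\theta$. So $\chi\ge c'$, and Lemmas 2 and 3 give $W\ge c_\eta\sqrt n$. Therefore
$$P_{\rm run}(E_n)\ge Q(E_n)\ge c_\eta\int_{\|x-x_*\|\le1}\big(P_x(E_n)-\eta\big)\,dx .$$
Since $\eta$ is arbitrary, there are points $x_n$ with $\|x_n-x_*\|\le1$ and $P_{x_n}(E_n)\to0$. Lemma 4(c) then gives $P_{x_*}(E_n)\to0$.

**Step 5: several runs.** In both procedures $y$ has the same law, and the $M$ fits are i.i.d. given $y$. The joint log-likelihood ratio is thus the sum of $M$ single-fit log-likelihood ratios. By Steps 3 and 4, each term is tight under both laws. So is their sum, and mutual contiguity follows. ∎

## B Proof of Proposition 2

We first show that, in each case, $\|\hat\gamma\|_1\le C\sqrt n$ and $\|u\|\ge c$ with probability tending to one. We work on the event $\|G\|\le3\sqrt n$.

*Case (a).* Comparison with $\gamma=0$ gives $\|\hat\gamma\|_1\le L(y)\le\lambda\|y\|$, and $\|y\|\le C\sqrt n$ with probability tending to one.

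Suppose that the value $\langle y,u\rangle$ of (3) is at most $\eta\sqrt n$. Taking a basic solution, we see that $y/(\eta\sqrt n)$ lies in the symmetric convex hull of $n$ columns of $[\Xi\ \ G]$. There are at most $2^{p+2n}$ such hulls. By Hadamard's inequality, each has volume at most $(C\sqrt n)^n/n!$. The density of $y$ is at most one, so this event has probability at most $(C\eta)^n$. For small $\eta$, we conclude that $\|u\|\ge\eta\sqrt n/\|y\|\ge c$ with probability tending to one.

*Case (b).* Apply the null space inequality to the difference between a JP solution for $\mu-G\gamma$ and $(\beta^0,\omega^0)$. This gives $L(\mu-G\gamma)\ge L(\mu)-\|\gamma\|_1/3$ for every $\gamma$. Hence
$$L(\mu)-L(\epsilon)+\tfrac23\|\hat\gamma\|_1\le L(y-G\hat\gamma)+\|\hat\gamma\|_1\le L(y)\le L(\mu)+L(\epsilon),$$
so $\|\hat\gamma\|_1\le3\lambda\|\epsilon\|$. The dual solution is a vertex, so it has at least $n$ active constraints. Thus $n\le\|[\Xi\ \ G]^Tu\|^2\le Cn\|u\|^2$.

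*The size of the support.* For $I\subset\{1,\dots,n\}$, let $u_I$ be the almost surely unique maximizer of $\langle y,\cdot\rangle$ on $K\cap\{\|G_I^Tu\|_\infty\le1\}$. If $I=\operatorname{supp}\hat\gamma$, then (9) shows that $u=u_I$. As $u_I$ is independent of the columns outside $I$,
$$\mathbb P\big(\|u\|\ge c,\ \|\hat\gamma\|_0\le c'n\big)\le\sum_{j\le c'n}\binom nj\big(1-q(1/c)\big)^{n-j}.$$
This tends to zero when $c'$ is small. ∎

## C Proof of Proposition 4

We have $\|X_j\|=\sqrt n$ and $\|\mu\|^2=2A^2s\log p=o(n)$. By Proposition 2(a) and Theorem 1, it suffices to study Algorithm 1. Passing to a subsequence, we may assume that $\alpha_*\to\alpha>0$ and $b_n=\lambda\kappa_*/\sqrt n\to b>0$.

Minimizing (4) over $\omega$ gives Huber's loss (Sardy et al., 2001), with residual $r=\psi_{b_n}(z-X\beta)$. The problem splits into $p$ independent problems, one for each group. Fix a group $j$, and set $t_\ell=\sqrt n(\check\beta_j^{(\ell)}-\beta_j^0)$ and
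$$U_\ell(t)=N^{-1/2}\sum_{i\in\text{group }j}\psi_{b_n}\big(\epsilon_i+\alpha_*Z_i^{(\ell)}-t/\sqrt N\big).$$
The function $U_\ell$ is nonincreasing, and optimality gives $|U_\ell(t_\ell)|\le\kappa_*/\sqrt n\le C$. Hence, whatever the value of $\beta_j^0$,
$$\{U_\ell(t)>C\}\subset\{t_\ell>t\}\subset\{U_\ell(t)\ge-C\},\tag{17}$$
and symmetrically for the lower tail.

If $t=o(\sqrt N)$, then $\mathbb EU_\ell(t)=-t(q_0+o(1))$. The covariance matrix of $(U_\ell(t)/q_0)_{\ell\le M}$ converges to the matrix $\Sigma_M$ with diagonal entries $V_1$ and off-diagonal entries $V_\infty$. This matrix is positive definite, because $\alpha>0$.

*The limiting equations.* By (17) and Chebyshev's inequality, $t_\ell=O_{\mathbb P}(1)$ uniformly in $j$. Consequently,
$$\frac{\mathbb E\|r\|^2}n\to\mathbb E(\psi^{(1)})^2,\qquad1-\frac{\mathbb E\,\mathrm{df}}n=\frac{\mathbb E\langle Z,r\rangle}{n\alpha_*}\to q_0 .$$
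Passing to the limit in (5) shows that $(\alpha,b)$ solves (7). The system (7) is exactly (5) for $X=0$ and $\mu=0$, so its positive solution is unique by Lemma 5. In particular, the limit does not depend on the subsequence.

*The tail of the median.* Take $t=w\sqrt{2\log p}$ with $w>0$ fixed. Up to the factor $N^{-1/2}$, the vector $(U_\ell(t))_{\ell\le M}$ is a sum of $N$ bounded i.i.d. vectors, and $\log p=o(N)$. Expand its logarithmic moment generating function to second order and apply the Gärtner–Ellis theorem. This shows that
$$\Big(\frac{U_\ell(t)-\mathbb EU_\ell(t)}{q_0\sqrt{2\log p}}\Big)_{\ell\le M}$$
satisfies a large deviation principle with speed $\log p$ and rate function $z\mapsto z^T\Sigma_M^{-1}z$.

The median exceeds $t$ exactly when at least $M'=(M+1)/2$ of the $t_\ell$ do. By convexity and symmetry, the least rate at which $M'$ given coordinates all reach $w$ is $w^2$ divided by the variance of their average under $\Sigma_M$. That variance is $V_\infty+(V_1-V_\infty)/M'=V_M$. By (17),
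$$\mathbb P\big(\pm\operatorname{median}_\ell t_\ell>w\sqrt{2\log p}\big)=p^{-w^2/V_M+o(1)},$$
for either sign and uniformly in $j$.

*Sign recovery.* Let $\check\beta^{\rm med}$ be the vector of medians. Since the groups are independent, in probability
$$\sqrt{\frac n{2\log p}}\,\max_{j\notin S^0}|\check\beta_j^{\rm med}|\to\sqrt{V_M},\qquad\sqrt{\frac n{2\log p}}\,\min_{j\in S^0}\operatorname{sign}(\beta_j^0)\,\check\beta_j^{\rm med}\to A-\sqrt{aV_M}.$$
A successful threshold exists exactly when this minimum exceeds this maximum. This proves the statement for Algorithm 1, and Theorem 1 transfers it to Robust Lasso-Zero.

Justice Pursuit also splits over the groups. For it, (17) holds almost surely with $U(t)=N^{-1/2}\sum_i\operatorname{sign}(\epsilon_i-t/\sqrt N)$ and $C=1/\lambda$. This sum has mean $-t(\sqrt{2/\pi}+o(1))$ and variance $1+o(1)$. The same argument therefore applies, with $\pi/2$ in place of $V_M$. ∎
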